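# Private Robust Mean Estimation from One Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Dhar and Huang that a high-dimensional mean can be estimated robustly, privately and in polynomial time, with a dimension-independent noise scale and no prior bound on the mean. The algorithms named in that theorem are not differentially private, so they must be changed. We give a short proof of the promised guarantees for a different estimator, which reads its weights off a single Euclidean projection. Robustness and privacy both follow from one stability inequality, proved without a filter, a sum-of-squares argument or a black-box robust estimator. The result meets the original explicit error and noise bounds at every corruption level below 1/2, given a lower bound on the sample size of a kind that no private algorithm can avoid.

## 1 Introduction

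### 1.1 Background and Problem Statement

A robust estimator must stay accurate when a fraction $\gamma$ of a typical data set is replaced. A private estimator must hide the replacement of one record in *every* data set. Dhar and Huang [DH20] set out to obtain the second property from the first. Write
$$
\kappa=\frac{(1+\sqrt2)\gamma+\sqrt{2\gamma}}{1-2\gamma},\qquad
B=(3+2\sqrt\gamma)\kappa+2\gamma\sqrt{C\log(1/\gamma)},\qquad
\nu=\frac{8\ln(1.25/\tau)}{\epsilon^2},
$$
where $C$ is the threshold constant of the spectral filter of [DKK+16, DKK+17]. Their Theorem 3.4 leads to the bound $B$ on the error of that filter. Their main result, Theorem 4.1, asserts that adding $\mathcal N(0,\nu B^2I)$ to the filter's output gives a robust, polynomial-time, $(\epsilon,\tau)$-differentially private mean. It also asserts privacy for a second algorithm, obtained by setting $\gamma=1/n$.

Read literally, this is false (Proposition 4.1). The error bound holds only near a well-behaved sample, so it does not control global sensitivity. The problem is therefore to find an algorithm that has the stated guarantees, with as simple a proof as possible. This paper does the following.

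- We define an estimator by one projection and prove a stability inequality for it, with no distributional assumption (Theorem 3.4).
- We deduce privacy on all inputs, robustness for all $\gamma<1/2$, and polynomial running time (Theorem 4.3).
- We show that its error before noise and its noise parameter are both at most $B$, including when $\gamma=1/n$ (Corollary 5.1).
- We recover the spectral certificate [DH20, Theorem 3.4] in a few lines, with a smaller constant (Theorem 3.5).

Besides changing the algorithm, we add the hypothesis $n=\Omega_\gamma(1+\log(1/\tau)/\epsilon)$. Section 6 shows that such a hypothesis is necessary.

### 1.2 Related and Prior Work

**Robust Statistics.** Efficient robust estimation in high dimensions began with [DKK+16, LRV16]. Comparing two means through their common mass is the resilience argument of Steinhardt, Charikar and Valiant [SCV18], sharpened by Zhu, Jiao and Steinhardt [ZJS20, Lemma 2.2]. Our Lemma 3.1 is a variant of it, and we claim no novelty for that lemma or for the argument of Theorem 3.5. The harder task is to find weights with small covariance, which is a nonconvex condition. The standard solutions are iterative filtering and sum-of-squares relaxation [KSS18]. Both can be made to tolerate every $\gamma<1/2$ [ZJS20, CSS24].

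**Differential Privacy.** The simplest earlier route we know to a correct theorem is in the overview of Kothari, Manurangsi and Velingker [KMV22, Section 2.3]. They randomize the outlier rate, solve a sum-of-squares relaxation and add Gaussian noise. Written out, this requires pseudo-distributions and a sum-of-squares identifiability proof. Ashtiani and Liaw [AL22] aggregate the outputs of a robust estimator whose analysis they import. Liu, Kong, Kakade and Oh [LKKO21] privatize each step of a filter. Hopkins, Kamath, Majid and Narayanan [HKMN23] obtain better Gaussian rates than ours, again through sum-of-squares. Ramsay's recent clipping estimator [Ram26] avoids these tools, but its contamination bound is of order $\sqrt{d\gamma}$.

We borrow several ideas. The release step is Propose-Test-Release, due to Dwork and Lei [DL09]. Stabilizing the solution of a data-dependent program by a strongly convex objective appears in Raskhodnikova and Smith [RS15], in [KMV22], and in [CCD+23, Lemma 4.1]. Our Lemma 3.3 is an instance of that idea. FriendlyCore [TCK+22] compares pairs of records to avoid choosing a center. What we believe is new is the convex set (1), modeled on the linear relaxation of vertex cover. With it, Jensen's inequality and the optimality condition for a projection replace the analysis of a filter or a sum-of-squares program.

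## 2 Preliminaries

Norms are Euclidean, $u_+=\max(u,0)$ coordinatewise, and $|a|=\sum_i a_i$ for a nonnegative vector $a$. Throughout, $0<\gamma<1/2$ and $0<\tau<1$. We take $0<\epsilon\le1$, the usual range for the Gaussian calibration used in [DH20].

### 2.1 Differential Privacy

A data set is a tuple $x\in(\mathbb R^d)^n$, with $n$ public. Two data sets are *adjacent* if they differ in one record.

**Definition 2.1.** Random variables $U,U'$ are *$(\epsilon,\tau)$-close* if $P[U\in A]\le e^\epsilon P[U'\in A]+\tau$ for every measurable $A$, and likewise with $U,U'$ exchanged. An algorithm is *$(\epsilon,\tau)$-differentially private* if its outputs on any two adjacent data sets are $(\epsilon,\tau)$-close.

**Fact 2.1** ([DR14, Proposition 2.1 and Theorems 3.6, 3.16, A.1]).

1. Adding $\mathrm{Lap}(2\Delta/\epsilon)$ to two numbers at distance at most $\Delta$ makes them $(\epsilon/2,0)$-close.
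2. Adding $\mathcal N(0,\nu\Delta^2I)$ to two vectors at distance less than $\Delta$ makes them $(\epsilon/2,\tau)$-close.
3. The parameters add when independent outputs are paired. They are preserved when a fixed function is applied to the outputs.

### 2.2 Robust High-Dimensional Mean Estimation by Projection

Let $\bar x$ and $\Sigma_x$ be the empirical mean and covariance of $x$, both normalized by the number of records.

**Definition 2.2.** A *$\gamma$-corruption* of a data set replaces at most $\gamma n$ records arbitrarily. A data set $x$ is *good* for $\mu$ if $\|\bar x-\mu\|\le\gamma$ and $\Sigma_x\preceq(1+\gamma)I$.

Dhar and Huang define the number of replacements to be binomial, but their proofs use the fixed budget above. Their notion of goodness implies ours. A sample from a sub-Gaussian distribution with mean $\mu$ and identity covariance is good with probability at least $1-\tau$ once $n=\Omega((d+\log(1/\tau))/\gamma^2)$ [Ver18, Chapter 4].

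Fix $\sigma>0$. Our estimator is built from the set
$$
K(x)=\Big\{t\in[-1,1]^n:\ \sum_{i<j}(t_i+t_j)_+\,(x_i-x_j)(x_i-x_j)^{T}\preceq 2\sigma^2n^2I\Big\}.\tag{1}
$$
This set is compact and contains $[-1,0]^n$. It is convex, because the quadratic form of the sum in any fixed direction is convex in $t$. It has two further properties.

- **(P1)** If $\Sigma_x\preceq\sigma^2I$, then the all-ones vector $\mathbf 1$ lies in $K(x)$. Indeed, $\sum_{i<j}(x_i-x_j)(x_i-x_j)^T=n^2\Sigma_x$.
- **(P2)** If $x$ and $y$ agree outside $J$, then resetting the $J$-coordinates of any $t\in K(y)$ to $-1$ gives a point of $K(x)$. Indeed, every pair meeting $J$ gets coefficient zero, and the other terms are unchanged.

**Definition 2.3.** Let $t(x)$ be the point of $K(x)$ nearest to $\mathbf 1$, and let $w(x)=t(x)_+$. The *estimate*, *mass* and *score* of $x$ are
$$
f(x)=\frac{\sum_i w_i(x)\,x_i}{|w(x)|},\qquad m(x)=\frac{|w(x)|}{n},\qquad h(x)=\|\mathbf 1-t(x)\|^2 .
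$$
If $w(x)=0$, set $f(x)=0$.

To compute the projection we use a special case of the ellipsoid method.

**Fact 2.2** ([GLS88, Section 4.3]). Let $K$ be a closed convex set with $[-1,0]^n\subseteq K\subseteq[-1,1]^n$, given by a membership oracle. In deterministic oracle time polynomial in $n$ and $\log(1/\xi)$, one can find a point $u$ within distance $\xi$ of $K$ such that $\|\mathbf 1-u\|^2\le\min_{t\in K}\|\mathbf 1-t\|^2+\xi$.

## 3 Robustness Error Guarantees

For a nonzero weight vector $a\in[0,1]^N$ on points $z_1,\dots,z_N$, put
$$
\mu_a=\frac{\sum_i a_iz_i}{|a|},\qquad V_a=\max_{\|v\|=1}\ \sum_{i:\,a_i>0}\langle v,z_i-\mu_a\rangle^2 .
$$
Note that the sum defining $V_a$ is unweighted. The stability inequality combines three lemmas, each proved in a few lines in the Appendix.

**Lemma 3.1.** *Let $a,b$ be nonzero weight vectors on the same points, and let $c=\min(a,b)$ coordinatewise. Then*
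$$|c|\,\|\mu_a-\mu_b\|\le\|a-c\|\sqrt{V_a}+\|b-c\|\sqrt{V_b}.$$

**Lemma 3.2.** *If $w=w(x)$ is nonzero, then $V_w\le2\sigma^2n^2/|w|$.*

**Lemma 3.3.** *If $x$ and $y$ agree outside $J$, then*
$$\sum_{i\notin J}\big(w_i(x)-w_i(y)\big)^2+\sum_{i\in J}\big(w_i(x)^2+w_i(y)^2\big)\le2|J|.$$

**Theorem 3.4.** *Let $x,y$ differ in at most $k$ records, where $k>0$ is real. Put $\rho=\sqrt{2k/n}$, and suppose that $\ell=m(x)-\rho$ is positive. Then $m(y)\ge\ell$ and*
$$\|f(x)-f(y)\|\le\frac{2\sigma\rho}{\ell\sqrt{\ell+\rho^2/2}} .$$

*Proof.* List each common record once, together with both versions of each changed record. Let $a,b$ be $w(x),w(y)$ extended by zero to this list. Put $c=\min(a,b)$, $p=\|a-c\|^2$ and $q=\|b-c\|^2$. By Lemma 3.3, $p+q=\|a-b\|^2\le2k$.

The vector $a-c$ has at most $n$ nonzero entries, so
$$|b|\ge|c|\ge|a|-\sqrt{np}\ge n\ell .$$
This proves the first claim. All entries lie in $[0,1]$, so $|a|\ge|c|+p$ and $|b|\ge|c|+q$. Lemmas 3.1 and 3.2 now give
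$$
|c|\,\|f(x)-f(y)\|\le\sqrt2\,\sigma n\left(\sqrt{\frac p{|c|+p}}+\sqrt{\frac q{|c|+q}}\right)\le2\sqrt2\,\sigma n\sqrt{\frac k{|c|+k}},
$$
since $u\mapsto\sqrt{u/(|c|+u)}$ is concave and increasing. Substitute $|c|\ge n\ell$ and $k=n\rho^2/2$. ∎

Privacy will use the case $k=1$. Robustness is the case $k=\gamma n$.

**Corollary 3.4.1.** *If $\Sigma_x\preceq\sigma^2I$ and $y$ is a $\gamma$-corruption of $x$, then $\|f(y)-\bar x\|\le2\sqrt2\,\sigma\kappa$.*

*Proof.* By (P1), $m(x)=1$ and $f(x)=\bar x$. Apply the theorem with $\rho=\sqrt{2\gamma}$. We have $1-\rho+\rho^2/2\ge1/2$, and $\rho/(1-\rho)=(\sqrt{2\gamma}+2\gamma)/(1-2\gamma)\le\kappa$. ∎

The certificate of Dhar and Huang is not needed below, but it follows from Lemma 3.1 alone.

**Theorem 3.5.** *Let $S$ be a multiset of size $n$ that is good for $\mu$. Let $S'=(S\setminus L)\cup E$, where $L\subseteq S$ and $|L|+|E|\le2\gamma n$. If $\Sigma_{S'}\preceq(1+\lambda)I$ with $\lambda\ge0$, then the mean $\mu^{S'}$ of $S'$ satisfies*
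$$\|\mu^{S'}-\mu\|\le3\kappa+2\sqrt{\gamma\lambda}.$$

*Proof.* Let $a,b$ be the indicators of $S,S'$ on the disjoint union of $S$ and $E$. Then $|c|=n-|L|\ge(1-2\gamma)n$ and $|E|\le2\gamma n-|L|\le2\gamma|c|$. Hence $V_a\le\frac32n$ and $V_b\le2(1+\lambda)|c|$. By goodness and Lemma 3.1,
$$
\|\mu^{S'}-\mu\|\le\gamma+\frac{\sqrt{3\gamma}}{1-2\gamma}+2\sqrt{\gamma(1+\lambda)}\le\big(\sqrt{3/2}+\sqrt2\big)\kappa+2\sqrt{\gamma\lambda},
$$
where we used $\gamma+2\sqrt\gamma\le\sqrt2\,\kappa$. Finally, $\sqrt{3/2}+\sqrt2<3$. ∎

One may take $\lambda=\|\Sigma_{S'}\|_{\rm op}$, as in the statement of [DH20, Theorem 3.4], or $\lambda=\|\Sigma_{S'}-I\|_{\rm op}$, as in its proof.

## 4 Differentially Private Robust Mean Estimation

We first show why the original algorithms cannot be kept. The symbol $\bot$ denotes a refusal or failure to answer.

**Proposition 4.1.** *Let $F:(\mathbb R^d)^n\to\mathbb R^d\cup\{\bot\}$ take an unbounded set of values in $\mathbb R^d$, and let $s>0$. The algorithm that returns $F(x)+\mathcal N(0,s^2I)$, or $\bot$ when $F(x)=\bot$, is not $(\epsilon,\tau)$-differentially private.*

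*Proof.* Suppose it is. Any two data sets are joined by at most $n$ replacements. An adjacent pair with exactly one value $\bot$ would force $\tau\ge1$, so $F$ never equals $\bot$. Since $F$ is unbounded, for every $R$ some adjacent pair has values at least $R$ apart. The half-space bisecting these values gives
$$\Phi\big(R/(2s)\big)\le e^\epsilon\,\Phi\big(-R/(2s)\big)+\tau,$$
where $\Phi$ is the normal distribution function. Letting $R\to\infty$ gives $1\le\tau$, a contradiction. ∎

The filter is deterministic and commutes with translations of the data, so the proposition applies to both algorithms of [DH20].

Our algorithm tests the score privately before it releases an estimate. The test rests on the next lemma, also proved in the Appendix. Put $\beta=2\sqrt{\gamma(1-\gamma)}$, which is less than $1$.

**Lemma 4.2.**

1. *For every $x$, we have $m(x)\ge1-\sqrt{h(x)/n}$.*
2. *If $x,y$ are adjacent, then $|h(x)-h(y)|\le4$.*
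3. *If $\Sigma_x\preceq\sigma^2I$ and $y$ is a $\gamma$-corruption of $x$, then $h(y)\le\beta^2n$.*

Set
$$
T=\frac{10\ln(1/\tau)}\epsilon,\qquad \alpha=1-\beta-2\sqrt{\frac{T+2}n},\qquad D=\frac{3\sigma}{\sqrt{\alpha^3n}} .
$$

> **Algorithm 1** `DP-Projected-Mean`
>
> **Require:** data set $x$ and parameters $\gamma,\sigma,\epsilon,\tau$
>
> 1. Deterministically compute a number $\tilde h(x)\in[h(x)-1,\,h(x)]$ and a vector $\tilde f(x)$ such that $\|\tilde f(x)-f(x)\|\le\sigma/(20\sqrt n)$ whenever $m(x)\ge\alpha$.
> 2. If $\tilde h(x)+\mathrm{Lap}(10/\epsilon)>\beta^2n+T$, **return** $\bot$.
> 3. Otherwise **return** $\tilde f(x)+\mathcal N(0,\nu D^2I)$.

For the running time, $x$ and $\sigma^2$ are rational. As in [DH20], noise is sampled exactly.

**Theorem 4.3.** *Let $1/n\le\gamma<1/2$ and $n\ge16(T+2)/(1-\beta)^2$. Algorithm 1 is $(\epsilon,\tau)$-differentially private and runs in polynomial time. If its input $y$ is a $\gamma$-corruption of some $x$ with $\Sigma_x\preceq\sigma^2I$, then it reaches Step 3 with probability at least $1-\tau/2$, and*
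$$\|\tilde f(y)-\bar x\|\le3\sigma\kappa .$$

*Proof.* The hypothesis on $n$ gives $\alpha\ge(1-\beta)/2\ge1/\sqrt n$. The Laplace variable exceeds $T$ with probability $\tau/2$, and falls below $-T$ with the same probability.

*Privacy.* Let $x,y$ be any adjacent data sets. If $\tilde h(x)$ and $\tilde h(y)$ are both at least $\beta^2n+2T$, then both runs return $\bot$ except with probability at most $\tau/2$. The outputs are therefore $(0,\tau)$-close.

Otherwise we may assume $h(x)\le\beta^2n+2T+1$. By Lemma 4.2(1),
$$m(x)-\sqrt{2/n}\ \ge\ 1-\beta-\frac{\sqrt{2T+1}+\sqrt2}{\sqrt n}\ \ge\ \alpha .$$
Theorem 3.4 with $k=1$ then gives $m(y)\ge\alpha$ and
$$\|\tilde f(x)-\tilde f(y)\|\le\frac{2\sqrt2\,\sigma}{\sqrt{\alpha^3n}}+\frac{\sigma}{10\sqrt n}<D .$$
Also $|\tilde h(x)-\tilde h(y)|\le5$ by Lemma 4.2(2). The output is a fixed function of the noisy score and the noisy estimate. By Fact 2.1, the two outputs are $(\epsilon,\tau)$-close.

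*Robustness.* Now let $x,y$ be as in the statement. By Lemma 4.2(3), $\tilde h(y)\le h(y)\le\beta^2n$, so Step 2 returns $\bot$ with probability at most $\tau/2$. By Lemma 4.2(1), $m(y)\ge1-\beta>\alpha$. Corollary 3.4.1 and $1/\sqrt n\le\kappa$ bound the error by $(2\sqrt2+\frac1{20})\sigma\kappa\le3\sigma\kappa$.

*Running time.* Membership of a rational point in $K(x)$ is a positive semidefiniteness test, so Fact 2.2 applies. Every $u\in K(x)$ satisfies the projection inequality
$$\|u-t(x)\|^2\le\|\mathbf 1-u\|^2-h(x).$$
Hence we can find $t(x)$ to within any $\eta<\alpha/2$ in time polynomial in the input length and $\log(1/\eta)$. This determines $h(x)$ to within $O(\eta\sqrt n)$. When $m(x)\ge\alpha$, it determines $f(x)$ to within $O(\eta\max_i\|x_i\|/\alpha)$. Polynomially many bits of precision therefore suffice for Step 1. ∎

## 5 Comparison of Results

It remains to check our constants against those of [DH20]. Their algorithm has mean squared error at least $\nu dB^2$ from its noise alone, however accurate the filter is.

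**Corollary 5.1.** *Let $1/n\le\gamma<1/2$, $n\ge1600(T+2)/(1-\beta)^2$ and $\sigma^2=1+\gamma$. Then $D\le B$. If $y$ is a $\gamma$-corruption of a data set that is good for $\mu$, then*
$$\|\tilde f(y)-\mu\|\le(3+2\sqrt\gamma)\kappa\le B.$$
*If also $\gamma n\ge2$, the vector returned in Step 3 has mean squared error at most $\nu dB^2$.*

*Proof.* We have $\sigma\le1+\gamma/2$, $\gamma\le\sqrt{\gamma/2}$ and $\gamma\le\kappa\sqrt{\gamma/2}$. So the error is at most
$$3\sigma\kappa+\gamma\le\Big(3+\tfrac52\sqrt{\gamma/2}\Big)\kappa\le(3+2\sqrt\gamma)\kappa .$$
Next, $\alpha\ge0.95(1-\beta)$ and $\kappa^2\ge2\gamma/(1-2\gamma)^2=2\gamma/(1-\beta^2)$. Therefore
$$\frac{D^2}{\sigma^2\kappa^2}\le\frac{5.25\,(1+\beta)}{\gamma n(1-\beta)^2}.$$
If $\gamma\le1/400$, then $\beta\le0.1$ and the right side is at most $7.2/(\gamma n)$. Otherwise its denominator is at least $8$, and it is less than $3.6$. In both cases
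$$D^2\le\frac{0.8\,(3\sigma\kappa)^2}{\min(\gamma n,2)}\le\frac{0.8\,B^2}{\min(\gamma n,2)}.\tag{2}$$
When $\gamma n\ge2$, the mean squared error is thus at most $B^2+0.4\,\nu dB^2$. This is at most $\nu dB^2$, because $\nu\ge8\ln1.25>5/3$. ∎

The condition $\gamma n\ge2$ is automatic in the regime $n\ge d/\gamma^2$ of [DH20].

The case $\gamma=1/n$ replaces their second algorithm. The first inequality in (2) holds for every $\sigma$, so in this case we may even take $\sigma^2=5/4$ and keep $D\le B$. On data with covariance at most $\frac54I$, the estimate $f$ is then exactly the sample mean.

## 6 Discussion

**The sample size.** A standard packing argument (compare [KV18]) shows that a lower bound on $n$ cannot be avoided. Suppose that an $(\epsilon,\tau)$-private algorithm $M$, run on any translate of a data set $x$, lands within a fixed distance of that translate's mean with probability at least $1/2$. Choose infinitely many translates whose target balls $A_j$ are disjoint. Applying privacy $n$ times gives
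$$\frac12\le e^{n\epsilon}P[M(x)\in A_j]+\tau\,\frac{e^{n\epsilon}-1}{e^\epsilon-1}.$$
The probabilities on the right tend to zero, so $n\ge\epsilon^{-1}\ln(1+\epsilon/(2\tau))$. For $\tau\le\epsilon^2/4$ this is at least $T/20$. In that range, and with $\gamma$ bounded away from $1/2$, our hypothesis is necessary up to a constant factor.

**Accuracy before noise.** Our estimate meets the explicit bound $B$, which has order $\sqrt\gamma$ for small $\gamma$. We do not claim for it the rate $O(\gamma\sqrt{\log(1/\gamma)})$ that [DH20] quote for the filter. Corollary 5.1 shows that this costs nothing in the mean squared error of the released vector.

One can also keep the filter. In Step 3, replace $\tilde f(x)$ by the filter's output whenever that output lies within $2B$ of $\tilde f(x)$, and replace $D$ by $D+4B$. The triangle inequality preserves the privacy proof. In the setting of Corollary 5.1, the noise parameter is then at most $5B$, and the filter's output is used whenever its error is at most $B$.

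## 7 Conclusion

Once the algorithm is corrected, the guarantees sought by Dhar and Huang follow from projecting $\mathbf 1$ onto the set (1). The same inequality controls the replacement of $\gamma n$ records and of one record. The argument needs only bounded covariance, and for fixed $\gamma$ its noise scale decreases like $1/\sqrt n$. The algorithm is polynomial through the ellipsoid method, and we make no claim about its practical speed.

## Appendix

### A.1 Proof for Lemma 3.1

Since $\sum_ia_i(z_i-\mu_a)=0$ and $\sum_ib_i(z_i-\mu_b)=0$,
$$|c|(\mu_a-\mu_b)=\sum_i(a_i-c_i)(z_i-\mu_a)-\sum_i(b_i-c_i)(z_i-\mu_b).$$
The first sum involves only indices with $a_i>0$, and the second only indices with $b_i>0$. Take the inner product with a unit vector and apply Cauchy–Schwarz to each sum. ∎

### A.2 Proof for Lemma 3.2

Let $P=\{i:w_i>0\}$, and let $v$ be a unit vector. Jensen's inequality, applied for each $i\in P$, gives
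$$
|w|\sum_{i\in P}\langle v,x_i-\mu_w\rangle^2\le\sum_{i,j\in P}w_j\langle v,x_i-x_j\rangle^2=\sum_{\substack{i<j\\ i,j\in P}}(w_i+w_j)\langle v,x_i-x_j\rangle^2 .
$$
On $P$ we have $w=t(x)$, so the last sum is at most $2\sigma^2n^2$ by (1). ∎

### A.3 Proof for Lemma 3.3

Let $s=t(x)$ and $t=t(y)$. Because $s$ is the projection of $\mathbf 1$, we have $\langle\mathbf 1-s,u-s\rangle\le0$ for all $u\in K(x)$. By (P2) we may take $u$ equal to $t$ outside $J$ and to $-1$ on $J$. This yields
$$\sum_{i\notin J}(1-s_i)(t_i-s_i)\le\sum_{i\in J}(1-s_i^2).$$
Adding the same inequality with $x$ and $y$ exchanged gives
$$\sum_{i\notin J}(s_i-t_i)^2+\sum_{i\in J}(s_i^2+t_i^2)\le2|J|.$$
Replacing $s,t$ by their positive parts increases no term. ∎

### A.4 Proof for Lemma 4.2

1. By Cauchy–Schwarz, $n-|w(x)|\le\sum_i(1-t_i(x))\le\sqrt{n\,h(x)}$.
2. Reset the changed coordinate of $t(y)$ to $-1$. By (P2) the result lies in $K(x)$, so $h(x)\le h(y)+4$. The reverse inequality follows by symmetry.
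3. Let $u$ equal $-1$ on the $k\le\gamma n$ replaced records and $1$ elsewhere. By (P1) and (P2), $u\in K(y)$. Since $0\in K(y)$, convexity gives $(1-2\gamma)u\in K(y)$. Hence
$$h(y)\le4\gamma^2(n-k)+4(1-\gamma)^2k\le4\gamma(1-\gamma)n=\beta^2n .$$
∎
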